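# Sharp Limits for Black-Box Rare Event Simulation of Monotone Models in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transform likelihood ratio (TLR) method of Kroese and Rubinstein attains bounded relative error for the tail of a single random variable, whatever its distribution. We determine how much of this can be retained for an increasing function of a fixed number $n\ge2$ of independent continuous inputs, light- or heavy-tailed, when the function is available only through evaluations.

Let $\kappa_*^2$ be the smallest worst-case squared coefficient of variation, over events of probability at least $e^{-L}$, of an unbiased estimator that makes at most $N$ adaptively chosen evaluations on average. Put $d=n-1$ and $N_0=(L/(d\ln L))^d$, and let $L\to\infty$. We prove that $N\kappa_*^2\sim N_0$ if $N=o(N_0)$, and that $\kappa_*^2\to1/\Phi(c)-1$ if $N\sim cN_0$. Here $\Phi(c)$ is the largest fraction of $\mathbb R^d$ that can be covered by translates of a simplex with density $c$. Thus the error vanishes precisely when $c$ reaches the covering density $\vartheta$ of the simplex. From there up to $N=o(L^d)$ we have $\ln(N\kappa_*^2)\sim L(\vartheta/N)^{1/d}$, and for larger budgets $N\kappa_*^2$ is of order $L^2N^{-2/d}$. In particular, bounded relative error, $\kappa_*^2=O(1/N)$, is attainable if and only if $N$ is at least of order $L^{n-1}$. We compute $\Phi$ for two and three inputs.

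**Keywords.** Rare Events, Simulation, Importance Sampling, Heavy Tail Distributions, Monotone Models, Lower Bounds, Covering Density

## 1 Introduction

Total claim sizes, lifetimes of coherent systems and lengths of shortest paths are all increasing functions $S(X_1,\dots,X_n)$ of random inputs. One often needs a very small probability $\ell=\mathbb P(S(\boldsymbol X)\ge\gamma)$, and in a complicated model the main expense is the evaluation of $S$. It is then natural to ask what accuracy a general-purpose method can guarantee with $N$ evaluations. We measure accuracy by the *squared coefficient of variation* (SCV), $\kappa^2=\mathrm{Var}(\widehat\ell)/\ell^2$, and rarity by a number $L$ with $\ell\ge e^{-L}$.

The *transform likelihood ratio* (TLR) method [13] writes the inputs as functions of uniform or exponential variables and applies importance sampling to the latter. For one input and a suitably tuned parameter, Proposition 3.1 of [13] gives *bounded relative error*, that is, $N\kappa^2=O(1)$, for every distribution. Its authors warn that the same change of measure may fail for several inputs. For a sum of two heavy-tailed Weibull variables they obtain $N\kappa^2$ of order $L^2$, and for $n$ summands they conjecture $L^n$; see also [3].

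Several other methods are designed for wide classes of models. Twisting the transformed exponential variables is the hazard rate twisting of Juneja and Shahabuddin [11], which Huang and Shahabuddin [9] developed for general functions of finitely many inputs. Deo and Murthy [7] construct logarithmically efficient black-box samplers. Monotonicity is used by Bousquet [6] for sequential sampling, by Ben Rached et al. [5] for splitting, and by Arief et al. [1] to obtain conservative estimates. To our knowledge, the best possible dependence on $L$ has not been determined in this literature.

The closest complexity results concern related problems. Papageorgiou [14] found the optimal absolute error, of order $N^{-1/2-1/d}$, for randomized integration of monotone functions of $d$ variables. Rubinfeld and Vasilyan [16] give query lower bounds for estimating the mean of a monotone Boolean function of many variables. Holzmüller and Bach [8] study integrals of $e^{-g}$ when the values of a smooth function $g$ can be observed. They combine approximation with importance sampling, as we do, and their upper bound contains an exponential factor of the kind found below, with an unspecified constant in the exponent.

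The goal of this paper is to find the limit of all black-box improvements on the TLR method for monotone models with a fixed number $n=d+1\ge2$ of independent continuous inputs. We allow any adaptive procedure and count every evaluation, including those in pilot runs. With $N_0=(L/(d\ln L))^d$, the best worst-case SCV $\kappa_*^2$ of an unbiased estimator behaves as follows when $L\to\infty$.

| Mean number of evaluations | Best worst-case SCV |
|---|---|
| $N=o(N_0)$ | $N\kappa_*^2\sim N_0$ |
| $N\sim cN_0$ | $\kappa_*^2\to1/\Phi(c)-1$ |
| $\vartheta N_0\le N=o(L^d)$ | $\ln(N\kappa_*^2)\sim L(\vartheta/N)^{1/d}$ |
| $N$ at least of order $L^d$ | $N\kappa_*^2$ is of order $L^2N^{-2/d}$ |

The function $\Phi$ and the constant $\vartheta$ describe partial and complete coverings of $\mathbb R^d$ by translates of a simplex. These are asymptotic worst-case statements. For a particular known function, such as a sum, special estimators can do better [2].

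The paper is organized as follows. Section 2 formulates the problem and introduces the covering quantities. In Section 3 we construct two estimators, and in Section 4 we prove the lower bounds. Section 5 combines these into the main theorem and gives examples. In the Appendix we compute $\Phi$ for three inputs.

## 2 The TLR Method for Monotone Models

Let $X_1,\dots,X_n$ be independent with continuous cdfs $F_1,\dots,F_n$, and let $S$ be Borel measurable and nondecreasing in each argument. As in [13], write $X_i=F_i^{-1}(1-e^{-Z_i})$ with independent $Z_i\sim\mathsf{Exp}(1)$. Then
$$\ell=\mathbb P(\boldsymbol Z\in A),$$
where $A\subset(0,\infty)^n$ is *increasing*: if $z\in A$ and $z'\ge z$ coordinatewise, then $z'\in A$. Since $Z_i=-\ln(1-F_i(X_i))$, every increasing Borel set arises in this way. One evaluation of $S$ *tests* whether a chosen point belongs to $A$. Our estimators use only these yes/no answers, while our lower bounds also allow the values of $S$ to be used (Remark 4.1).

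Let $\mathcal A_L$ be the class of increasing Borel sets with $\ell\ge e^{-L}$. An *estimator* chooses test points one at a time, as measurable functions of the earlier answers and of its own random numbers. It stops after a random number $\nu$ of tests and returns $\widehat\ell$. It has *budget* $N$ if $\mathbb E\nu\le N$ for every $A\in\mathcal A_L$. It may depend on $n$, $L$ and $N$, and only tests are counted. Define
$$\kappa_*^2=\kappa_*^2(N,L)=\inf_{\widehat\ell}\ \sup_{A\in\mathcal A_L}\frac{\mathrm{Var}(\widehat\ell)}{\ell^2},\tag{1}$$
where the infimum is over estimators with budget $N$ that are unbiased on $\mathcal A_L$.

Throughout, $d=n-1\ge1$ is fixed and $L$ is sufficiently large. The letter $C$ denotes positive constants that depend only on $n$, unless stated otherwise.

**Example 2.1 (Exponential twisting)** The usual likelihood ratio bound for hazard rate twisting (cf. [9, 11]) applies to all of $\mathcal A_L$. If $z\in A$, then $\ell\ge\mathbb P(\boldsymbol Z\ge z)=e^{-\sum z_i}$. Hence, when each $Z_i$ is sampled from $\mathsf{Exp}(\lambda)$ with $\lambda\le1$, the likelihood ratio is at most $\lambda^{-n}\ell^{1-\lambda}$ on $A$. The choice $\lambda=n/L$ gives
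$$N\kappa^2\le(eL/n)^n .$$
The order $L^n$ is attained by this estimator in Example 2.2 of [13].

### 2.1 A second change of variable

Write $z=w+r\mathbf 1/n$, where $r=z_1+\dots+z_n$ and $w$ lies in the hyperplane $\sum w_i=0$. We denote this point by $(w,r)$. On the hyperplane put
$$\rho(w)=-n\min_i w_i,\qquad T=\{w:\rho(w)\le1\}.$$
The function $\rho$ is nonnegative, positively homogeneous and subadditive, and $T$ is a simplex with $0$ in its interior. The norm $\|w\|=\max\{\rho(w),\rho(-w)\}$ satisfies $\rho(w)\le\|w\|\le d\rho(w)$. The coordinatewise order becomes
$$(w',r')\ge(w,r)\iff r'-r\ge\rho(w'-w).\tag{2}$$

We identify the hyperplane linearly with $\mathbb R^d$ so that $-T$ is a translate of $\{u\ge0:\sum u_i\le(d!)^{1/d}\}$. Then $T$ has volume one, and $\boldsymbol Z$ has density $e^{-r}/d!$ on $\{r>\rho(w)\}$.

For $A\in\mathcal A_L$ let $g(w)=\inf\{r:(w,r)\in A\}$. By (2),
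$$g\ge\rho,\qquad g(w')\le g(w)+\rho(w'-w),\qquad \ell=\frac1{d!}\int e^{-g(w)}\,dw.\tag{3}$$
Thus a negative test at $(x,r)$ shows that $g\ge r-h$ on the whole simplex $x-hT$. This is how coverings enter the problem.

### 2.2 Coverings by simplices

An *arrangement* with period $b$ is a set of centres $\mathcal P=\mathcal P_0+b\mathbb Z^d$, where $\mathcal P_0\subset[0,b)^d$ is finite. Its *density* is $|\mathcal P_0|/b^d$. Its *coverage* is the fraction of $[0,b)^d$ that lies in $\mathcal P-T$.

Let $\Phi(c)$ be the supremum of the coverage over arrangements of density at most $c$. Let $\vartheta$ be the infimum of the density over arrangements with $\mathcal P-T=\mathbb R^d$; this is the translative covering density of the simplex. Finally, let $\mathrm{cov}(s)$ be the least number of translates of $-T$ that cover $sT$. The following lemma uses standard covering arguments, as in Rogers [15].

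**Lemma 2.1**

1. $\Phi$ is nondecreasing, concave and continuous, and $0<\Phi(c)\le\min\{c,1\}$ for $c>0$.
2. $\Phi(c)=1$ if and only if $c\ge\vartheta$.
3. For $s\ge1$, any $\nu$ translates of $-T$ cover at most a fraction $\Phi(\nu/s^d)+Cs^{-1/2}$ of $sT$.
4. For $s\ge1$, we have $\mathrm{cov}(s)\ge s^d\max\{1,\vartheta-Cs^{-1/2}\}$.

**Proof.** 1. Monotonicity and the bounds are immediate. Given two arrangements, cut a cube of side $B$ into two slabs in the proportions $\alpha$ and $1-\alpha$. Fill each slab with complete periods of one arrangement, and repeat the result with period $B$. Its density is at most the corresponding average of the two densities. Its coverage is at least the average of the two coverages, less $O(1/B)$. Letting $B\to\infty$ proves concavity. Continuity follows from concavity and $\Phi(c)\le c$.

2. If $c>\vartheta$, then $\Phi(c)=1$, and continuity gives $\Phi(\vartheta)=1$. Conversely, let $\Phi(c)=1$ and $\varepsilon,\eta\in(0,1)$. Take an arrangement of density at most $c$, coverage at least $1-\varepsilon$ and, without loss of generality, period at least one. Divide its period cube into equal cubes with side in $[\eta/2,\eta]$. Add a centre in each small cube that is entirely uncovered. There are at most $\varepsilon(2/\eta)^d$ such cubes per unit volume. Now the sets $x-(1+C\eta)T$, for all old and new centres $x$, cover $\mathbb R^d$. Rescaling gives
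$$\vartheta\le(1+C\eta)^d\big(c+\varepsilon(2/\eta)^d\big).$$
Let $\varepsilon\to0$ and then $\eta\to0$.

3. Tile $\mathbb R^d$ by cubes of side $b=\sqrt s$. The cubes meeting $sT$ have total volume between $s^d$ and $s^d(1+C/b)$. If a cube contains $\nu_j$ centres, these cover at most a fraction $\Phi(\nu_j/b^d)$ of it, because they can be repeated periodically. The other centres reach only a boundary layer of relative volume at most $C/b$. Sum over the cubes and use part 1.

4. The bound $s^d$ is a comparison of volumes. For the other bound we may assume that $s$ is large. The cubes of the same tiling that lie inside $sT$ have total volume at least $s^d(1-C/b)$. Shrink them concentrically to side $b-C$, so that no translate of $-T$ meets two of them. A covering of a shrunken cube can be repeated with period $b-C$, so it uses at least $\vartheta(b-C)^d$ translates. Summing proves the claim. ∎

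## 3 The Covering Method

In this section we construct two unbiased estimators. The first is intended for $N=o(L^d)$ and the second for larger budgets. Neither uses the continuity of the $F_i$.

### 3.1 Importance sampling from a covering

We first bound $g$ from below at the centres of an arrangement, and then build an importance sampling density from these bounds. To obtain sharp constants, we must spend only $1+o(1)$ tests per centre. This is possible because the centres at which $g$ is comparatively large need not be examined closely.

Fix an arrangement $\mathcal P$ with period $b$, density $c_0>0$ and coverage $f$. Fix also a scale $h$ and a sample size $N_1$. Put $R=\lceil L+d\ln L\rceil$ and
$$G(w)=\min\{j\in\mathbb Z:(w,j)\in A\}.$$
Then $G-1\le g\le G$, and a test at $(w,j)$ decides whether $G(w)\le j$. Points outside the positive orthant are known not to lie in $A$.

**Algorithm 3.1 (Covering Estimator)**

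1. *Draw $\xi$ uniformly from $[0,b)^d$, and take the centres $\mathcal X=h(\mathcal P+\xi)$. Call the cubes $h(\xi+bj+[0,b)^d)$, $j\in\mathbb Z^d$, blocks. Call a centre inner if the closure of its block meets $RT$.*

2. *Choose $k=\lceil h\rceil$ inner centres independently and uniformly. Find $\min\{G,R\}$ at each by bisection. Let $\sigma$ be the smallest value found.*

3. *Find $G_\sigma=\min\{G,\sigma\}$ at every inner centre, as follows. Start from a centre at which $\sigma$ was found. Visit the others in an order in which each has a predecessor in the same or a touching block. At the centre $x$, test $(x,\sigma-1)$. If the answer is negative, then $G_\sigma(x)=\sigma$. Otherwise find $G_\sigma(x)$ by bisection, in the range allowed by (3) and the value at the predecessor.*

4. *Put $\widetilde g(x)=G_\sigma(x)-1$ at inner centres and $\widetilde g(x)=\rho(x)$ at all other centres. Let $Q=\sum_{x\in\mathcal X}e^{-\widetilde g(x)}$.*

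5. *Choose a centre $x$ with probability $e^{-\widetilde g(x)}/Q$. Draw $w$ uniformly from $x-hT$, and put $r=\widetilde g(x)-h+E$ with $E\sim\mathsf{Exp}(1)$. Let $m(w,r)$ be the number of centres $x'$ with $w\in x'-hT$ and $r\ge\widetilde g(x')-h$. Compute*
$$W=\frac{Q\,h^de^h}{d!\,f}\;\frac{I_{\{(w,r)\in A\}}}{m(w,r)}.$$
*Return the average $\widehat\ell$ of $N_1$ independent repetitions of this step.*

The order required in step 3 exists because $RT$ is connected. Dividing by the multiplicity $m$ is a standard device in coverage sampling; see Karp, Luby and Madras [12].

**Proposition 3.1** *Let $2\le h\le2d\ln L$. For every $A\in\mathcal A_L$, Algorithm 3.1 is unbiased and satisfies*
$$\mathbb E\nu\le c_0\Big(\frac Lh\Big)^d\Big(1+\frac{C\ln h}h\Big)+N_1,\qquad \kappa^2\le\frac1f-1+\frac{C\,he^h}{N_1}.\tag{4}$$
*Here $C$ depends only on $n$ and $\mathcal P$.*

**Proof.** *Number of tests.* The blocks of the inner centres lie in $(R+Ch)T$. The number $M$ of inner centres therefore satisfies
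$$M\le c_0\Big(\frac{R+Ch}h\Big)^d\le c_0\Big(\frac Lh\Big)^d\Big(1+\frac{C\ln L}L\Big).\tag{5}$$
Step 2 takes at most $Ch\ln L$ tests. By (3), the values of $G_\sigma$ at a centre and at its predecessor differ by at most $Ch$. So each bisection in step 3 takes at most $C\ln h$ tests.

A bisection is needed at $x$ only if $\min\{G(x),R\}$ is strictly smaller than all $k$ sampled values. For a uniformly chosen inner centre, this has probability at most $1/(k+1)$, by exchangeability. Given $\xi$, step 3 thus takes at most $M(1+C\ln h/h)$ tests on average. Together with (5) and $h\le2d\ln L$, this gives the first inequality in (4).

*The normalizing constant.* For every measurable $\psi\ge0$, the random shift gives
$$\mathbb E\sum_{x\in\mathcal X}\psi(x)=c_0h^{-d}\int\psi(w)\,dw.\tag{6}$$
At inner centres we have $e^{-\widetilde g(x)}\le e\,(e^{-g(x)}+e^{-\sigma})$. Bounding a maximum of $k$ terms by their sum, we get
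$$\mathbb E[Me^{-\sigma}\mid\xi]\le k\Big(\sum_{x\in\mathcal X}e^{-g(x)}+Me^{-R}\Big).$$
By (5), $Me^{-R}\le Ch^{-d}e^{-L}$. All other centres have $\rho(x)>R$, and
$$\int_{\{\rho>R\}}e^{-\rho(w)}\,dw\le CR^{d-1}e^{-R}\le Ce^{-L}.$$
Using (3), (6) and $\ell\ge e^{-L}$, we conclude that
$$\mathbb EQ\le Ch^{1-d}\ell.\tag{7}$$

*Mean and variance.* Condition on steps 1–4. The point drawn in step 5 has density $e^{-r}m(w,r)/(Qh^de^h)$. We have $\widetilde g\le g$ at every centre. So if $(w,r)\in A$ and $w\in x-hT$, then
$$r\ge g(w)\ge g(x)-h\ge\widetilde g(x)-h.$$
It follows that a point of $A$ has $m\ge1$ exactly when $w\in\mathcal X-hT$. The conditional mean of $W$ is therefore $\ell_\xi/f$, where $\ell_\xi$ is the probability of $A\cap\{w\in\mathcal X-hT\}$.

Each fixed $w$ lies in $\mathcal X-hT$ with probability $f$. Hence $\mathbb E\ell_\xi=f\ell$, and the estimator is unbiased. Since $0\le\ell_\xi\le\ell$, we also have $\mathrm{Var}(\ell_\xi/f)\le(1/f-1)\ell^2$. Finally, $0\le W\le Qh^de^h/(d!f)$, so the conditional second moment of $W$ is at most $Qh^de^h\ell/(d!f^2)$. The variance decomposition and (7) give the second inequality in (4). ∎

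### 3.2 Large budgets

For large budgets we use the familiar method of sampling only where monotonicity leaves the answer open (cf. [6, 14]). To control the relative error, we apply it after the transformation $V_i=e^{-Z_i/L}$. The $V_i$ have the $\mathsf{Beta}(L,1)$ density $Lv^{L-1}$, and $A$ becomes a decreasing set $A'\subset(0,1)^n$.

**Proposition 3.2** *For every $c>0$ there is a constant $C_c$ such that, for all sufficiently large $L$ and all $N\ge cL^d$,*
$$N\kappa_*^2\le C_c\,L^2N^{-2/d}.$$

**Proof.** Let $K=\lfloor(N/4)^{1/d}\rfloor$. Then $K\ge\beta L$ for some $\beta=\beta(c,n)>0$. Divide the unit cube into $K^n$ equal cells. In a two-dimensional slice of the grid, a walk along the boundary of $A'$ classifies all interior grid points with at most $2K$ tests. So all interior grid points are classified with at most $2K^d\le N/2$ tests.

Group the cells into chains in the direction $\mathbf 1$. There are at most $nK^d$ chains. Consecutive cells of a chain share an interior grid point. Hence each chain contains one known cell, which we call *undecided*, such that all earlier cells lie in $A'$ and all later cells are disjoint from $A'$. Let $u$ be the total probability of the undecided cells.

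Suppose first that all coordinates of the lower corner of an undecided cell are at least $1/10$. For $1\le j\le\lceil K/L\rceil$ we have $j/K\le(1+1/\beta)/L\le1/20$. So the $j$-th preceding cell exists. The ratio of its probability to that of the undecided cell is at least
$$(1-10j/K)^{nL}\ge e^{-20n(1+1/\beta)}.$$
These preceding cells lie in $A'$, and different chains are disjoint. Hence the undecided cells of this kind have total probability at most $C_c(L/K)\ell$.

On every other undecided cell, some coordinate is at most $1/10+1/K\le e^{-2}$. The density there is at most $L^ne^{-2(L-1)}\le C\ell$, and these cells have total volume at most $n/K$. Thus $u\le C_c(L/K)\ell$.

Now draw $\lfloor N/2\rfloor$ points from the law of $\boldsymbol V$ conditioned on the undecided cells. Multiply the fraction falling in $A'$ by $u$, and add the known probability of the earlier cells. This estimator is unbiased, and its variance is at most $u^2/(4\lfloor N/2\rfloor)$. ∎

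## 4 Lower Bounds

We now construct events that are hard for every estimator. They consist of a half-space together with orthants whose corners protrude from it.

Let $0<h<L$. For $y\in(L-h)T$ put $B_y=\{z:z\ge(y,L-h)\}$. This orthant has probability $e^{h-L}$. For a finite set $Y\subset(L-h)T$, let $A_Y$ be the part of
$$\{r\ge L\}\cup\bigcup_{y\in Y}B_y\tag{8}$$
that lies in the positive orthant, and let $\ell_Y$ be its probability. Since $e^{-L}\le\ell_\emptyset\le CL^de^{-L}$, every $A_Y$ belongs to $\mathcal A_L$. By (2), these sets have the following *locality property*:

> The answer to a test at $(w,r)$ depends on $Y$ only through $Y\cap(w-hT)$.

Formula (8) also makes sense when some $z_i$ is $0$ or $\infty$, which corresponds to $F_i(x_i)\in\{0,1\}$. Locality still holds at finite points of this kind, and an infinite coordinate always gives a positive answer.

**Proposition 4.1** *Let $h=d\ln L+\ln\ln L$ and $s=(L-h)/h$. For every $N>0$,*
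$$1+\kappa_*^2\ \ge\ \frac{1-C/\ln L}{\min\{N/s^d,\ \Phi(N/s^d)+Cs^{-1/2}\}}.\tag{9}$$

**Proof.** Take an unbiased estimator with budget $N$ and finite worst-case SCV $\kappa^2$. Run it on $A_\emptyset$ and on $A_{\{y\}}$ with the same random numbers. Denote the outputs by $\widehat\ell_\emptyset$ and $\widehat\ell_y$, and write $\ell_y=\ell_{\{y\}}$.

Let $(w_j,r_j)$, $j\le\nu$, be the tests made on $A_\emptyset$. Let $H_y$ be the event that $y\in\bigcup_j(w_j-hT)$. By locality, the two runs coincide outside $H_y$. The Cauchy–Schwarz inequality gives
$$\ell_y-\ell_\emptyset=\mathbb E\big[(\widehat\ell_y-\widehat\ell_\emptyset)I_{H_y}\big]\le\sqrt{\mathbb P(H_y)(1+\kappa^2)}\;(\ell_y+\ell_\emptyset).$$
Since $\ell_y\ge e^{h-L}$, we have $\ell_\emptyset/\ell_y\le C/\ln L$. Therefore, for every $y$,
$$\mathbb P(H_y)(1+\kappa^2)\ge1-C/\ln L.$$

The average of $\mathbb P(H_y)$ over $y\in(L-h)T$ is the expected fraction of this simplex covered by the $\nu$ sets $w_j-hT$. Comparing volumes, this is at most $N/s^d$. By Lemma 2.1 and Jensen's inequality, it is also at most $\Phi(N/s^d)+Cs^{-1/2}$. ∎

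For larger budgets we hide many orthants, so that the difficulty lies in counting them. The use of independent local perturbations goes back to Bakhvalov [4]. Here one test may reveal many perturbations at once, and the number that remain hidden is controlled by a covering argument.

**Proposition 4.2** *Let $0<h\le d\ln L$, $t=\min\{1,h/2\}$ and $s=(L-h)/(h+3dt)$. Every estimator with budget $N$, biased or not, satisfies*
$$\sup_{A\in\mathcal A_L}\mathbb E\big(\widehat\ell/\ell-1\big)^2\ \ge\ \frac{t^{2d+2}e^h}{CL^{2d}}\,\big(\mathrm{cov}(s)-N\big).\tag{10}$$

**Proof.** Choose a maximal set of *sites* in $(L-h)T$ whose mutual distances in the norm $\|\cdot\|$ are at least $3dt$. Put each site in $Y$ independently with probability $p=e^{-h}/2$.

*Size of the event.* We claim that
$$\mathbb E\ell_Y^2\le CL^{2d}e^{-2L}.\tag{11}$$
If $h\le2$, this holds because $A_Y\subset\{r\ge L-2\}$. If $h>2$, then $t=1$ and there are at most $CL^d$ sites. Since $L^de^{-h}\ge1$, it follows that $\mathbb E|Y|^2\le C(L^de^{-h})^2$. Now (11) follows from $\ell_Y\le\ell_\emptyset+|Y|e^{h-L}$.

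*Effect of one site.* For a site $y$, consider
$$D_y=\{(w,r):\rho(w-y)\le t,\ \ L-h+t\le r<L-h+2t\}.$$
This set lies in $B_y$ and does not meet $\{r\ge L\}$. If $(w,r)\in D_y$ and $y'$ is another site, then
$$\rho(w-y')\ge\frac{\|y-y'\|-\|w-y\|}d\ge\frac{3dt-dt}d=2t.$$
So $D_y$ does not meet $B_{y'}$. Whatever the state of the other sites, adding $y$ to $Y$ therefore increases $\ell_Y$ by at least
$$\Delta=t^{d+1}e^{h-L-2}/d!\,.$$

*Remaining variance.* Whenever the estimator tests $(w,r)$, reveal the state of all sites in $w-hT$. By locality, this determines the answer. Let $\mathcal F$ be generated by the estimator's random numbers and everything revealed until it stops. Let $U$ be the number of sites that are never revealed.

For fixed random numbers, this procedure is a decision tree on finitely many independent bits. Given $\mathcal F$, the $U$ unrevealed indicators are therefore still independent with mean $p$. Each has conditional covariance at least $p(1-p)\Delta$ with $\ell_Y$. Bessel's inequality gives $\mathrm{Var}(\ell_Y\mid\mathcal F)\ge p(1-p)\Delta^2U$. As $\widehat\ell$ is $\mathcal F$-measurable,
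$$\mathbb E(\widehat\ell-\ell_Y)^2\ge\tfrac14e^{-h}\Delta^2\,\mathbb EU.\tag{12}$$

*Number of unrevealed sites.* By maximality, every $v\in(L-h)T$ has a site $y$ with $\rho(y-v)\le3dt$. If $y$ is revealed by a test at $(w,r)$, then $\rho(w-v)\le h+3dt$. Hence $(L-h)T$ is covered by the translates of $-(h+3dt)T$ placed at the $\nu$ test positions and at the $U$ unrevealed sites. Thus $\nu+U\ge\mathrm{cov}(s)$, and $\mathbb EU\ge\mathrm{cov}(s)-N$.

The left side of (10) is at least $\mathbb E(\widehat\ell-\ell_Y)^2/\mathbb E\ell_Y^2$. The result now follows from (11) and (12). ∎

**Remark 4.1 (Function values)** The cross-entropy algorithm used in [13] works with the values of $S$, not only with indicators. This does not affect the lower bounds, even for continuous performance functions. Let $\bar y\in[0,\infty)^n$ be the corner of $B_y$, and put
$$\widetilde S(z)=\max\Big\{\frac{z_1+\dots+z_n}L,\ \max_{y\in Y}\ \min_{i:\,\bar y_i>0}\frac{z_i}{\bar y_i}\Big\}.$$
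This function is continuous, increasing and positively homogeneous, and $A_Y=\{\widetilde S\ge1\}$. A corner affects the value at $z\ne0$ only if $\bar y\le Lz/\sum z_i$. Writing the latter point as $(w,L)$, this means $y\in w-hT$. So function values have the same locality property, and both proofs apply unchanged.

## 5 The Minimax Relative Error

We can now determine the behaviour of (1). Recall that $N_0=(L/(d\ln L))^d$.

**Theorem 5.1** *Fix $n=d+1\ge2$. Let $L\to\infty$ along any sequence, and let $N=N(L)>0$.*

*(a) If $N/N_0\to0$, then $N\kappa_*^2\sim N_0$.*

*(b) If $N/N_0\to c\in(0,\infty)$, then $\kappa_*^2\to1/\Phi(c)-1$.*

*(c) If $\liminf N/N_0\ge\vartheta$ and $N=o(L^d)$, then $\ln(N\kappa_*^2)\sim L(\vartheta/N)^{1/d}$.*

*(d) If $N\ge cL^d$ for a fixed $c>0$, then eventually*
$$C_c^{-1}L^2N^{-2/d}\le N\kappa_*^2\le C_c\,L^2N^{-2/d},$$
*where $C_c$ depends only on $n$ and $c$.*

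**Proof.** In Proposition 4.1 we have $s^d\sim N_0$. The first term of the minimum in (9) gives the lower bound in (a). The second term, with the continuity of $\Phi$, gives the lower bound in (b). In what follows, $\delta\in(0,1/2)$ is fixed while $L\to\infty$, and then tends to zero.

*Upper bound in (a).* Choose an arrangement so sparse that its simplices are disjoint. Then $f=c_0$. Take $h=(1-\delta)d\ln L$ and $N_1=\lceil\delta c_0N_0\rceil$, so that $he^h/N_1\to0$. By Proposition 3.1, Algorithm 3.1 has $1+\kappa^2\le1/c_0+o(1)$, and it eventually has budget
$$N'=c_0N_0\big((1-\delta)^{-d}+2\delta\big).$$
Run it with probability $N/N'$ and multiply the output by $N'/N$. Otherwise return zero. The new estimator is unbiased, has budget $N$, and satisfies
$$N(1+\kappa^2)\le N'\big(1/c_0+o(1)\big)=N_0\big((1-\delta)^{-d}+2\delta+o(1)\big).$$

*Upper bound in (b).* Put $c'=c(1-\delta)^{d+2}$. Choose an arrangement with density at most $c'$ and coverage $f\ge(1-\delta)\Phi(c')$. Take $h=(1-\delta)d\ln L$ and $N_1=\lfloor\delta N\rfloor$. By Proposition 3.1,
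$$\mathbb E\nu\le\big((1-\delta)^2+\delta+o(1)\big)N,$$
which is eventually below $N$, and $\kappa^2\le1/f-1+o(1)$. The continuity of $\Phi$ completes this part.

*Part (c).* Put $h_*=L(\vartheta/N)^{1/d}$. The assumptions give $h_*\to\infty$ and $h_*\le(1+o(1))d\ln L$.

For the upper bound, take $h=(1+\delta)h_*$ and a covering arrangement, so that $f=1$, of density at most $\vartheta(1+\delta)^{d/2}$. The first term in the bound (4) on $\mathbb E\nu$ is at most $((1+\delta)^{-d/2}+o(1))N$. We may therefore let $N_1$ be a fixed positive fraction of $N$. This gives $N\kappa_*^2\le C_\delta he^h$.

For the lower bound, use Proposition 4.2 with $h=(1-\delta)h_*$. Eventually $t=1$, and Lemma 2.1 gives
$$\mathrm{cov}(s)\ge\big((1-\delta)^{-d}-o(1)\big)N.$$
Consequently
$$N\kappa_*^2\ge C_\delta^{-1}e^h(N/L^d)^2=C_\delta^{-1}\vartheta^2h_*^{-2d}e^{(1-\delta)h_*}.$$
Taking logarithms in the two bounds proves (c).

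*Part (d).* The upper bound is Proposition 3.2. For the lower bound, use Proposition 4.2 with $h=\beta LN^{-1/d}$, where $\beta=\min\{c^{1/d},1/(4+6d)\}$. Then $h\le1$ and $t=h/2$. Moreover, $s\ge L/((2+3d)h)\ge2N^{1/d}$, so $\mathrm{cov}(s)\ge2N$. Hence
$$N\kappa_*^2\ge C^{-1}h^{2d+2}N^2L^{-2d}=C^{-1}\beta^{2d+2}L^2N^{-2/d}.\qquad∎$$

The second part of the next result shows how far the bounded relative error of Proposition 3.1 in [13] extends to several inputs.

**Corollary 5.1** *Fix $n\ge2$ and let $L\to\infty$.*

1. *$\kappa_*^2\to0$ if and only if $\liminf N/N_0\ge\vartheta$.*
2. *$N\kappa_*^2$ stays bounded if and only if $\liminf N/L^{n-1}>0$.*

**Proof.** Part 1 follows from (b), Lemma 2.1 and the fact that $\kappa_*^2$ is nonincreasing in $N$. Sufficiency in part 2 follows from (d). If $N=o(L^d)$ along a subsequence, pass to a further subsequence on which $N/N_0$ converges in $[0,\infty]$. Apply (a) if the limit is zero, (b) if it lies in $(0,\vartheta)$, and (c) otherwise. In each case $N\kappa_*^2\to\infty$. ∎

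**Remark 5.1 (Biased estimators)** Allowing bias does not lower the threshold $\vartheta N_0$. Suppose an estimator has worst-case relative mean square error at most one. In the notation of the proof of Proposition 4.1, $\mathbb E\widehat\ell_\emptyset^{\,2}\le4\ell_\emptyset^2$. Restricting to the complement of $H_y$ gives
$$\Big(\mathbb E\big(\widehat\ell_y/\ell_y-1\big)^2\Big)^{1/2}\ge\sqrt{1-\mathbb P(H_y)}-2\ell_\emptyset/\ell_y .$$
If $N\sim cN_0$, the worst-case relative mean square error is therefore at least $1-\Phi(c)-o(1)$. The lower bounds in (c) and (d) also hold for biased estimators, by Proposition 4.2.

**Example 5.1 (Two inputs)** For $n=2$ the simplex is an interval, so $\Phi(c)=\min\{c,1\}$ and $\vartheta=1$. With $N\sim cL/\ln L$ we obtain
$$\kappa_*^2\to\frac1c-1\quad(c\le1),\qquad \kappa_*^2=L^{-1+1/c+o(1)}\quad(c\ge1).$$
Consider the sum of two $\mathsf{Weib}(a,1)$ variables with $a<1$, for which we may take $L=\gamma^a$. The estimator in the appendix of [13] needs a number of evaluations of order $\gamma^{2a}$ for a fixed relative error. For any fixed $\delta>0$, Algorithm 3.1 attains vanishing relative error with $(1+\delta)\gamma^a/(a\ln\gamma)$ evaluations, without knowing that $S$ is a sum. For $\delta<1$, no method can do so on all of $\mathcal A_L$ with $1-\delta$ in place of $1+\delta$.

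**Example 5.2 (Three inputs)** Let $n=3$ and $N\sim cL^2/(2\ln L)^2$. By Proposition A.1 below,
$$\kappa_*^2\to\begin{cases}1/c-1,&0<c\le2/3,\\[4pt]\dfrac{(3-\sqrt{6c})^2}{3-(3-\sqrt{6c})^2},&2/3\le c\le3/2.\end{cases}$$
For $c\ge3/2$ we have $\kappa_*^2=L^{-2+\sqrt{6/c}+o(1)}$.

We do not have explicit values of $\Phi$ and $\vartheta$ for $n\ge4$, nor the best constant in part (d).

## A The case of three inputs

In this appendix we determine $\Phi$ for triangles. The endpoint $2/3$ is the classical density of the best translative packing of triangles, and $\vartheta=3/2$ is a theorem of Januszewski [10]. The proof below includes both. It uses a decomposition into stair-shaped cells, a technique applied to complete coverings by Sriamorn and Xue [17].

**Proposition A.1** *For $d=2$,*
$$\Phi(c)=\begin{cases}c,&0\le c\le2/3,\\ 1-\tfrac13(3-\sqrt{6c})^2,&2/3\le c\le3/2,\\ 1,&c\ge3/2.\end{cases}\tag{13}$$

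**Proof.** After a change of scale, the triangles are translates of $\{u,v\ge0,\ u+v\le s\}$, for any $s>0$ that we choose. We call the right-angled vertex the *apex*. The density is the number of apexes per unit area multiplied by $s^2/2$.

*Lower bound.* Place the apexes at the points $(i,j)\in\mathbb Z^2$ with $i\equiv j\pmod3$. The density is $c=s^2/6$. The corresponding translates of
$$([0,2]\times[0,1])\cup([0,1]\times[0,2])$$
tile the plane. For $2\le s\le3$, each triangle covers its tile except for two corners of total area $(3-s)^2$. This gives the lower bound in the middle case of (13). The other two cases follow from concavity and monotonicity.

*Upper bound.* Take $s=1$ and any arrangement with density $c>0$ and coverage $f$. Order the apexes by $u+v$, breaking ties by $u$. Assign each point of the plane to the last apex that lies coordinatewise below it. This defines a periodic partition into cells, one for each apex. A point is covered if and only if it lies in the triangle of the apex to which it is assigned.

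Take one apex as the origin. Its cell is $\{u\ge0,\ 0\le v<\psi(u)\}$, where
$$\psi(u)=\min\big\{\max(v',0):(u',v')\text{ is a later apex with }u'\le u\big\}.$$
By periodicity, $\psi$ is a finite nonincreasing step function with finitely many steps, and it eventually vanishes. Also $\psi(0)>0$. Let $k$ be the number of its positive values.

Each of the $k-1$ jumps to a positive value occurs at an apex $(u',v')$ such that $(u'-\varepsilon,v'-\varepsilon)$ lies in the cell for all small $\varepsilon>0$. An apex can have this property for only one cell. Writing a bar for the average over the cells of one period, we obtain $\bar k\le2$.

Let $\alpha$ be the uncovered area of the cell, and let $\beta$ be the area of its triangle that lies outside the cell. With $D(u)=\psi(u)-(1-u)$, we have
$$\alpha\ge\int_0^1D^+(u)\,du,\qquad\beta=\int_0^1D^-(u)\,du.$$
The function $D$ has slope one between jumps, and $D\le0$ on the part of $[0,1]$ where $\psi=0$. So $[0,1]$ splits into at most $k$ intervals on which $D>0$ and at most $k+1$ intervals on which $D\le0$, with $D$ linear on each. An interval of length $x$ contributes at least $x^2/2$ to the corresponding integral. By the Cauchy–Schwarz inequality,
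$$1\le\sqrt{2k\alpha}+\sqrt{2(k+1)\beta}.$$
Averaging and using the same inequality again gives $1\le\sqrt{4\bar\alpha}+\sqrt{6\bar\beta}$.

The mean area of a cell is $1/(2c)$. Therefore $\bar\alpha=(1-f)/(2c)$ and $\bar\beta=(c-f)/(2c)$, so that
$$\sqrt c\le\sqrt{2(1-f)}+\sqrt{3(c-f)}.\tag{14}$$
The right side is strictly decreasing in $f$. If $2/3\le c\le3/2$ and $f=1-\frac13(3-\sqrt{6c})^2$, its two terms equal $\sqrt6-2\sqrt c$ and $3\sqrt c-\sqrt6$, and (14) is an equality. Thus $f$ cannot exceed this value. For other densities, use $f\le\min\{c,1\}$. Since the right side of (13) is nondecreasing in $c$, the bound also holds for every arrangement of density at most $c$. ∎
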